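# Exact minimax recovery of piecewise analytic functions with sharp cusps

Claude

*Autonomous unpublished manuscript*

## Summary

A bounded function, observed in Gaussian white noise of known level $\tau$, is analytic between finitely many unknown points, and each piece extends to an unknown simply connected domain. The minimax integrated squared error is bounded on both sides in terms of the log signal-to-noise ratio integrated against the hyperbolic metric of these domains. The bounds agree to first order whenever this integral dominates an explicit remainder, and a single piecewise rational estimate then attains them. In particular, each side of a cusp of order $\alpha$, analytic in a sector of half-angle $\varphi<\pi$, costs asymptotically $\tau^2(\log\tau)^2/\{\pi\varphi(2\alpha+1)\}$. Nothing is lost to first order by not knowing the number, locations, orders or angles of the cusps. For $0<\alpha<1$ and an unknown location, no shrinkage rule attains even this rate in any fixed periodized orthonormal wavelet basis whose wavelet is integrable with a finite first absolute moment.

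*Some key words:* adaptive estimation; analytic function; exact constant; hyperbolic metric; minimax risk; rational approximation; sharp cusp; wavelet shrinkage; white noise model.

## 1. Introduction

One reason for finding the singularities of a noisy curve is to recover the curve itself. Wang (1995) located jumps and sharp cusps by wavelets, and ended by pointing to this use of his method. Two questions follow. How much does a cusp add to the smallest possible estimation error? Does the local adaptivity of wavelets achieve that error?

Classes of finite smoothness hide the answers, because the smooth part of the curve already has an error of polynomial order. Many standard test curves, however, including both of those simulated by Wang, are analytic between their singular points. An analytic function can be recovered from $n$ observations with squared error of order $n^{-1}\log n$. We show that one cusp of unspecified shape raises this to $n^{-1}(\log n)^2$, so that the cusps account for the whole of the first-order risk, and we find the constant.

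The constant is a special case of a formula which expresses the risk through the geometry of the region where the function is analytic. The formula holds uniformly, up to a remainder, and so also covers rounded cusps and growing numbers of cusps. One estimate attains it without any knowledge of the region. The answer to the second question is negative for every fixed wavelet basis satisfying a mild decay condition.

The location of a cusp has been studied by Raimondo (1998), Goldenshluger, Tsybakov & Zeevi (2006) and Goldenshluger, Juditsky, Tsybakov & Zeevi (2008); Dachian, Kordzakhia, Kutoyants & Novikov (2018) review the parametric theory. For the curve itself, Pinsker (1980) found the exact risk over ellipsoids, and Oudshoorn (1998) showed that finitely many jumps leave the Sobolev constant unchanged. Golubev, Levit & Tsybakov (1996) and Ibragimov (2001) considered functions analytic in a given neighbourhood of the observation interval. Cavalier & Tsybakov (2001) adapted, with the exact constant, to monotone ellipsoids in a given basis. Donoho & Johnstone (1994) showed that thresholding comes within a logarithmic factor of ideal selection of wavelet coefficients. We know of no earlier estimate that adapts with the exact constant to unknown cusps in an analytic function, or to the unknown shape of a domain of analyticity.

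Several ideas come from approximation theory. Root-exponential approximation of singular functions goes back to Newman (1964) and Gonchar (1967) for rational functions, and to DeVore & Scherer (1980) for splines. Together with model selection it gives our rate up to a logarithmic factor. Stenger (1993) treats endpoint singularities by mapping to a strip. For a known domain, two of our constants are implicit in results on widths: Wilderotter (1992) treats bounded functions on a disc whose diameter is the interval, and Widom (1972) treats domains containing the closed interval. Trefethen, Nakatsukasa & Weideman (2021) explain why the density of poles near a known singularity should taper linearly in the logarithm of the distance. The same taper appears in our formula.

Sections 2 and 3 define the classes and the estimate. Section 4 gives the general bounds, which are evaluated in Section 5. Wavelet shrinkage is examined in Section 6 and discrete data in Section 7. Section 8 notes what remains open, and the Appendix contains the proofs.

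## 2. The model and the function classes

We observe

$$Y(dx)=f(x)\,dx+\tau W(dx),\qquad 0\le x\le1,\tag{1}$$

where $W$ is a Wiener process and $\tau\in(0,\frac12]$ is known. Put $L=\log(1/\tau)$ and let $\|\cdot\|$ be the norm of $L^2[0,1]$. For a class $\mathcal F$, write

$$R(\tilde f,\mathcal F)=\sup_{f\in\mathcal F}E\|\tilde f-f\|^2,\qquad R(\mathcal F)=\inf_{\tilde f}R(\tilde f,\mathcal F).$$

Let $\Sigma=\{u+iv:|v|<\pi/2\}$. A *chart* is a one-to-one holomorphic map $\Psi:\Sigma\to\mathbb C$ which is real and increasing on the real line. Every simply connected domain other than $\mathbb C$ that is symmetric about the real axis is the image of a chart. Its hyperbolic density at the real point $x=\Psi(u)$ is $\rho(x)=1/\Psi'(u)$. Within a factor of two, $1/\rho(x)$ is the distance from $x$ to the boundary, and it plays the role of a local scale.

A *configuration* is a partition of $[0,1]$ into finitely many intervals, called pieces, with a chart $\Psi$ and a positive envelope $a(u)$, $u\in\mathbb R$, for each piece. The interior of the piece must equal $\Psi(U)$ for a real interval $U$, which may be unbounded. Fix $\kappa\ge1$. We require that $\log a$ be Lipschitz with constant $\kappa$, and that $a\le\kappa$ and $\Psi'\le\kappa$ on $U$. No regularity is asked of the boundaries of the domains.

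The class $\mathcal F$ of a configuration consists of the real functions which on each piece have the form $p+g$. Here $p$ is linear, $|p|\le\kappa$ on the piece, and $g$ is holomorphic on $\Psi(\Sigma)$ with

$$|g\{\Psi(u+iv)\}|\le a(u),\qquad u+iv\in\Sigma.\tag{2}$$

A constant envelope simply bounds $g$ on the domain. Different pieces are unrelated, so $f$ may jump between them. A cusp can occur where the boundary of a domain reaches an end of its piece.

Define the local signal-to-noise ratio at $x=\Psi(u)$ by

$$s(x)=a(u)\,\rho(x)^{-1/2}/\tau,\tag{3}$$

and put

$$N=\frac2{\pi^2}\int_0^1\rho(x)\log_+s(x)\,dx,\qquad H=\int_0^1\rho(x)\min\{1,s(x)^2\}\,dx.\tag{4}$$

Let $r$ be the number of pieces plus the number of components of $\{s>1\}$ within the interiors of the pieces. We shall see that $N$ is the effective number of parameters, with an error of order $H+rL$ besides an arbitrarily small relative error.

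## 3. Estimation by rational functions

Fix a list $P_1,P_2,\ldots$ of all nonconstant polynomials with rational coefficients and no zero in $[0,1]$, and let $d_i$ be the degree of $P_i$. Let $J=\lceil3\log_2(1/\tau)\rceil$. A *cell* is an interval $K\subset[0,1]$ whose ends are multiples of $2^{-J}$. Denote by $\nu(K)$ the least number of dyadic intervals into which it can be divided, so that $\nu(K)\le2J$.

A *model* is a partition of $[0,1]$ into cells, with integers $1\le i\le1/\tau$ and $0\le k\le1/(\tau d_i)$ for each cell. It defines the linear space $V$ of functions which on each cell equal

$$Q(t)/P_i(t)^k,\qquad\deg Q\le kd_i+1.\tag{5}$$

Here $Q$ is a real polynomial and $t$ is the increasing affine coordinate that maps the cell onto $[0,1]$. The functions (5) always include the linear ones. Let $d_V$ be the dimension of $V$, and put

$$\Lambda_V=\sum_K\{\nu(K)\log16+2\log(i+1)+2\log(k+2)\}.\tag{6}$$

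There are at most $4^m$ partitions of $[0,1]$ into $m$ dyadic intervals, and at most $2^m$ ways to group each into cells. Hence $\sum_V\exp(-\Lambda_V)\le1$.

Let $\hat f_V$ be the least squares estimate in $V$. Our estimate is the mixture

$$\hat f=\sum_Vw_V\hat f_V,\qquad w_V\propto\exp\left(\frac{\|\hat f_V\|^2}{4\tau^2}-\frac{d_V}2-\Lambda_V\right),\qquad\sum_Vw_V=1.\tag{7}$$

These weights are due to Leung & Barron (2006). For a Gaussian mean and any finite family of linear spaces with $\sum\exp(-\Lambda_V)\le1$, they proved that

$$E\|\hat f-f\|^2\le\min_V\Big\{\inf_{h\in V}\|f-h\|^2+\tau^2d_V+4\tau^2\Lambda_V\Big\}.\tag{8}$$

Their result applies to (1) after projection onto the sum of the spaces $V$.

The zeros of $P_i$ stand in for the complex singularities near a cell. Raising one denominator to a high power lets the dimension grow while the description of the poles stays short. This is why the choice of model has no first-order cost.

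## 4. Risk bounds

The constants in the next two theorems do not depend on $\tau$, and depend on the configuration only through $\kappa$.

**Theorem 1** *For every $\varepsilon>0$ there is $C=C(\varepsilon,\kappa)$ such that, for every configuration,*

$$R(\mathcal F)\ge\tau^2\{(1-\varepsilon)N-C(H+rL)\}.\tag{9}$$

*There are also positive $c'$ and $C'$, depending only on $\kappa$, such that*

$$R(\mathcal F)\ge\tau^2\{c'(N+H)-C'rL\}.\tag{10}$$

*Both bounds hold for the subclass in which the linear parts vanish.*

Theorem 1 applies to estimates that know the configuration. The estimate (7) does not know it.

**Theorem 2** *For every $\varepsilon>0$ there is $C=C(\varepsilon,\kappa)$ such that, for every configuration and every $f\in L^2[0,1]$,*

$$E\|\hat f-f\|^2\le2\inf_{f_0\in\mathcal F}\|f-f_0\|^2+\tau^2\{(1+\varepsilon)N+C(H+rL)\}.\tag{11}$$

Let $\tau\to0$ with $\kappa$ fixed, and allow the configuration to vary with $\tau$. If $N/(H+rL)\to\infty$, the two theorems give

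$$R(\mathcal F)\sim R(\hat f,\mathcal F)\sim\frac{2\tau^2}{\pi^2}\int_0^1\rho(x)\log_+s(x)\,dx.\tag{12}$$

Under the weaker condition $(N+H)/(rL)\to\infty$, both risks have exact order $\tau^2(N+H)$.

The hyperbolic density in (12) cannot be replaced by a multiple of the reciprocal distance to the boundary. For a sector of half-angle $\varphi<\pi/2$, treating each point as the centre of a strip with that distance as half-width would put $\sin\varphi$ in place of $\varphi$ in the results below.

## 5. The cost of a singularity

### 5·1. A fixed number of cusps

Regard $f$ as periodic, with singular points $\theta_1<\ldots<\theta_q<\theta_{q+1}=\theta_1+1$, where $q\ge1$. On the $i$th arc put $\ell_i=\theta_{i+1}-\theta_i$ and $t=(z-\theta_i)/\ell_i$. For $0<\varphi_i<\pi$, the lens

$$D_i=\{z:|\arg\{t/(1-t)\}|<\varphi_i\}$$

has a corner of half-angle $\varphi_i$ at each end of the arc. Given $M>0$ and $\alpha_i,\beta_i\ge0$, let $\mathcal C$ be the class of real functions equal to $p_i+g_i$ on the $i$th arc. Here $p_i$ is linear and bounded by $M$ on the arc, and $g_i$ is holomorphic on $D_i$ with

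$$|g_i(z)|\le M\ell_i^{\max(\alpha_i,\beta_i)}|t|^{\alpha_i}|1-t|^{\beta_i}.\tag{13}$$

Thus $\alpha_i$ is the order to the right of $\theta_i$, and $\beta_i$ is the order to the left of $\theta_{i+1}$. A cusp may be unbalanced or combined with a jump, and no parametric form is assumed for it. Near $\theta_i$, Cauchy's estimates turn (13) into bounds of the form $|g_i^{(k)}(x)|\le C^{k+1}k!\,|x-\theta_i|^{\alpha_i-k}$.

**Theorem 3** *For every such class, as $\tau\to0$,*

$$R(\mathcal C)\sim R(\hat f,\mathcal C)\sim\tau^2L^2\sum_{i=1}^q\frac1{\pi\varphi_i}\left(\frac1{2\alpha_i+1}+\frac1{2\beta_i+1}\right).\tag{14}$$

The two logarithms have different sources. The ratio $s$ falls to one at a distance of order $\tau^{2/(2\alpha+1)}$ from the cusp, which is Wang's detection scale without its logarithmic factor. There are of order $L$ dyadic scales above this one, and a typical scale carries of order $L$ parameters.

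### 5·2. Many cusps

Let $\mathcal C_q$ be the union, over all positions of the $q$ singular points, of the classes with $\alpha_i=\beta_i=\alpha$ and $\varphi_i=\varphi$. The values of $\alpha$, $\varphi$ and $M$ are fixed, but $q$ may depend on $\tau$.

**Theorem 4** *Put $L_q=\log(q^{-\alpha-1/2}/\tau)$. If $\tau\to0$ and $L_q/L^{1/2}\to+\infty$, then*

$$R(\mathcal C_q)\sim R(\hat f,\mathcal C_q)\sim\frac{2q\,\tau^2L_q^2}{\pi\varphi(2\alpha+1)}.$$

The condition allows $q$ to be fixed, or to grow like $\tau^{-b}$ for any $b<2/(2\alpha+1)$.

### 5·3. Rounded cusps and chirps

Two further cases follow by substitution in (4). For a cusp rounded over a width $w$, take one piece with

$$\Psi(u)=\tfrac12+w\sinh(2\varphi u/\pi),\qquad0<\varphi\le\pi/2.$$

With $\Delta(x)=\{w^2+(x-\frac12)^2\}^{1/2}$, we have $\rho=\pi/(2\varphi\Delta)$. Take $a=M\Delta^\alpha$ and $w=\tau^{2b/(2\alpha+1)}$, where $0<b\le1$. Then $H=O(L)$, $r\le3$ and

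$$N=\frac2{\pi\varphi}\int_0^{\log(1/w)}\{L-(\alpha+\tfrac12)y\}\,dy+O(L)=\frac{2b(2-b)L^2}{\pi\varphi(2\alpha+1)}+O(L).$$

By (12), the rounded cusp costs the fraction $b(2-b)$ of a sharp one.

For a chirp at the origin, take $\Psi(u)=1/\log(1+e^{-u})$ and $a=M\Psi^\alpha$. This class contains a multiple of $x^\alpha\sin(1/x)$. Here $\rho\asymp x^{-2}$, $s\asymp x^{\alpha+1}/\tau$, $r$ is bounded and $N+H\asymp\tau^{-1/(\alpha+1)}$. Thus $\hat f$ attains the minimax rate $\tau^{(2\alpha+1)/(\alpha+1)}$ with no logarithmic loss. The constant is not determined in this case.

### 5·4. No singularity on the interval

When the domain is fixed and contains $[0,1]$, the remainder in Section 4 is as large as the main term. The estimate is nevertheless exactly minimax, even for domains with holes. Define the condenser capacity

$$\operatorname{cap}(D)=\frac1{2\pi}\inf\iint|\nabla h|^2,$$

where the infimum is over Lipschitz functions equal to one on $[0,1]$ and zero outside $D$.

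**Theorem 5** *Let $D\supset[0,1]$ be a bounded domain, symmetric about the real axis, whose boundary consists of finitely many disjoint analytic Jordan curves. Let $\mathcal A$ be the class of functions holomorphic and bounded by $M$ on $D$, and real on $[0,1]$. As $\tau\to0$,*

$$R(\mathcal A)\sim R(\hat f,\mathcal A)\sim\operatorname{cap}(D)\,\tau^2L.$$

## 6. Wavelet shrinkage

Let $\psi$ be a fixed real function with $\int(1+|x|)|\psi(x)|\,dx<\infty$ and $\int\psi=0$. Suppose that its periodizations

$$\psi_{jk}(x)=\sum_{l\in\mathbb Z}2^{j/2}\psi\{2^j(x+l)-k\},\qquad j\ge0,\quad0\le k<2^j,$$

are orthonormal in $L^2[0,1]$. The Daubechies, Battle–Lemarié and Meyer wavelets qualify. Call $\tilde f$ a *shrinkage estimate* if

$$\int\tilde f\psi_{jk}=\mu_{jk}\int\psi_{jk}\,dY,\qquad0\le\mu_{jk}\le1,$$

for all $j$ and $k$. The factors $\mu_{jk}$ may depend on all the data and even on $f$. This includes hard, soft and block thresholding, as well as the ideal selection of Donoho & Johnstone (1994).

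**Theorem 6** *Let $0<\alpha<1$, $0<\varphi<\pi$ and $M>0$. For every such $\psi$, as $\tau\to0$,*

$$\inf_{\tilde f}R(\tilde f,\mathcal C_1)\big/R(\mathcal C_1)\to\infty,$$

*where the infimum is over shrinkage estimates.*

For compactly supported wavelets this is to be expected, since they have only finitely many vanishing moments. The theorem shows that infinitely many do not remove the defect. Two real cusps can be combined into a function with one-sided spectrum. Its wavelet transformation at a given scale is then the boundary value of a bounded analytic function, and cannot decay exponentially away from the cusp.

## 7. Discrete observations and computation

Suppose that $y_i=f(i/n)+\sigma z_i$ for $i=1,\ldots,n$, where the $z_i$ are independent standard normal variables and $\sigma>0$ is fixed and known. Put $\tau=\sigma n^{-1/2}$ and use the norm $\|h\|^2=n^{-1}\sum h(i/n)^2$, both in (7) and in the risk. Take $d_V$ to be the dimension of $V$ on the design. The values $f(\theta_i)$ are arbitrary in $[-2M,2M]$.

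**Theorem 7** *In this regression model, (14) holds for every fixed class $\mathcal C$ of Section 5·1 as $n\to\infty$.*

A cusp with order $\alpha$ and half-angle $\varphi$ on both sides therefore costs asymptotically

$$\frac{\sigma^2(\log n)^2}{2\pi\varphi(2\alpha+1)\,n}.$$

The weights in (7) are products over cells. Forward and backward recursions over the grid therefore give $\hat f$ from a number of least squares fits that is polynomial in $n$. This number is large, and no numerical performance is claimed.

## 8. Concluding remark

Formula (12) gives an exact form of spatial adaptation: each unit of hyperbolic length carries $2/\pi^2$ parameters per unit of log signal-to-noise ratio, and the geometry need not be known in advance.

Some cases remain open. If the only singularities are jumps across which both pieces continue analytically, Theorem 2 gives a risk $O(\tau^2L)$ but not the constant. The constant is also undetermined when $H$ is comparable with $N$, as for chirps. Theorem 6 does not cover wavelets whose order increases with the sample size, or redundant systems.

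## Appendix

### Proofs

The letters $C$ and $c$ denote positive constants that may vary between occurrences. Up to the end of the proof of Theorem 2 they depend only on $\varepsilon$ and $\kappa$.

On each piece we regard $s=a\,(\Psi')^{1/2}/\tau$ as a function of $u\in\mathbb R$, and note that $\rho\,dx=du$. Apply Bieberbach's inequality $|h''(0)|\le4|h'(0)|$ to the univalent function $h(z)=\Psi(u+2\operatorname{artanh}z)$ on the unit disc. This gives

$$|(\log\Psi')'(u)|\le2.\tag{15}$$

Hence $\log s$ is Lipschitz with constant $\kappa+1$. Also $\log s\le CL$ on $U$. For this inequality, Koebe's quarter theorem and the compactness of normalized univalent functions, see Pommerenke (1992, Ch. 1).

Three lemmas are needed.

**Lemma 1** *Suppose that $\|\sum c_le_l\|^2\le\sum c_l^2$ for all real $c_1,\ldots,c_m$. If a class contains every $\sum c_le_l$ with $|c_l|\le t_l\tau$, where $t_l>0$, its minimax risk is at least*

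$$\tau^2\sum_l\|e_l\|^2/(1+\pi^2/t_l^2).$$

*Proof.* By projection we may assume that the estimate is $\sum\tilde c_le_l$. Give the $c_l$ independent priors with densities $(t_l\tau)^{-1}\cos^2\{\pi c_l/(2t_l\tau)\}$ on $[-t_l\tau,t_l\tau]$. The prior information matrix is $\tau^{-2}B$, where $B=\operatorname{diag}(\pi^2/t_l^2)$. The information in the data is $\tau^{-2}G$, where the Gram matrix satisfies $G\preceq I$. The matrix inequality of Van Trees (1968), see also Gill & Levit (1995), gives

$$E(\tilde c-c)(\tilde c-c)^T\succeq\tau^2(G+B)^{-1}\succeq\tau^2(I+B)^{-1}.$$

Multiply by $G$ and take the trace. □

The next lemma is the classical method of Walsh (1969).

**Lemma 2** *Let $\Omega\supset[0,1]$ be a bounded domain, symmetric about the real axis, whose boundary $\Gamma$ consists of finitely many disjoint piecewise analytic Jordan curves. If $\xi>\operatorname{cap}(\Omega)$, there are an index $i$ and a polynomial $Z$ of degree at most $d_i$, with no zero on $\Gamma$, such that*

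$$\max_{[0,1]}|Z/P_i|\ \max_\Gamma|P_i/Z|<\exp(-d_i/\xi).\tag{16}$$

*Whenever (16) holds, and $g$ is holomorphic near $\bar\Omega$ and real on $[0,1]$, there is for each $k\ge1$ a real polynomial $Q$ of degree less than $kd_i$ with*

$$\max_{[0,1]}|g-Q/P_i^k|\le\frac{\operatorname{length}(\Gamma)}{2\pi\operatorname{dist}(\Gamma,[0,1])}\,\max_\Gamma|g|\,\exp(-kd_i/\xi).\tag{17}$$

*Proof.* Consider the infimum, over rational functions of degree at most $d$, of the maximum modulus on $[0,1]$ divided by the minimum modulus outside $\Omega$. Gonchar (1969) proved that its $d$th root tends to $\exp\{-1/\operatorname{cap}(\Omega)\}$. Take a nearly extremal function of large degree, and multiply it by the function with conjugate coefficients. This gives real polynomials $Z$ and $P$, of degree at most $2d$, which satisfy (16) with $2d$ in place of $d_i$. The inequality is strict, so $P$ can be perturbed to have rational coefficients and exact degree $2d$.

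For the second assertion put

$$Q(t)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{Z(\zeta)^kP_i(t)^k-Z(t)^kP_i(\zeta)^k}{(\zeta-t)Z(\zeta)^k}\,g(\zeta)\,d\zeta.$$

This is a polynomial of degree less than $kd_i$. By Cauchy's formula,

$$g(t)-\frac{Q(t)}{P_i(t)^k}=\frac1{2\pi\mathrm i}\int_\Gamma\left\{\frac{Z(t)P_i(\zeta)}{P_i(t)Z(\zeta)}\right\}^k\frac{g(\zeta)}{\zeta-t}\,d\zeta.$$

This proves (17), and taking real parts of the coefficients of $Q$ does not increase the error. □

We now show that finitely many denominators serve all domains at all scales.

**Lemma 3** *For each $\varepsilon>0$ there are $A\ge2$, $C$ and $i_0$, depending only on $\varepsilon$ and $\kappa$, with the following property. Let $\Psi$ be a chart and $B$ a real interval of positive length at most $A+1$. Let $g$ be holomorphic on $\Psi(\Sigma)$ and real on $\Psi(\mathbb R)$, with*

$$|g\{\Psi(u+iv)\}|\le\exp\{\kappa\operatorname{dist}(u,B)\}.$$

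*For each $\lambda\ge0$, some function of the form (5) on $\Psi(B)$ approximates $g$ uniformly within $e^{-\lambda}$, and has*

$$i\le i_0,\qquad kd_i\le(1+\varepsilon)2A\lambda/\pi^2+C.$$

*Proof.* Let $\mathcal R$ be the rectangle $-1<u<A+2$, $|v|<h$, where $h<\pi/2$. Multiply $1-|v|/h$ by the trapezoidal function of $u$ that equals one on $[0,A+1]$ and vanishes at $-1$ and $A+2$. The Dirichlet integral of this product is at most $2(A+3)/h+4h$. The capacity in $\mathcal R$ of any subinterval of $[0,A+1]$ is therefore at most $(A+3)/(\pi h)+1$. Choose $h$ near $\pi/2$, and then $A$ large, so that this is less than

$$\xi=(1+\varepsilon)2A/\pi^2.$$

In particular $\xi>1$.

Write $B=[u_0,u_0+b]$ and

$$F(z)=\frac{\Psi(u_0+z)-\Psi(u_0)}{\Psi(u_0+b)-\Psi(u_0)},$$

and regard $g$ as a function of the coordinate $t=F(z)$.

Suppose first that $b\ge1/50$. By (15), $F'(0)$ is bounded above and away from zero. Hence the possible pairs $(F,b)$ form a compact set under locally uniform convergence. For each pair, conformal invariance gives $\operatorname{cap}\{F(\mathcal R)\}<\xi$. Lemma 2 then supplies $P_i$ and $Z$ satisfying (16) on $\Gamma=F(\partial\mathcal R)$. The same polynomials satisfy (16) for all nearby pairs, so finitely many choices cover every pair. Compactness also bounds the length of $\Gamma$ from above, and its distance from $[0,1]$ from below. Since $|g|\le C$ on $\Gamma$, the error in (17) is at most $C\exp(-kd_i/\xi)$.

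If $b<1/50$, then $F'(0)\ge e^{-2b}/b>44$. By Koebe's theorem, the image under $F$ of the unit disc contains $|t|\le10$. Take $\Gamma$ to be $|t|=10$, with $Z=t$ and $P_i=t+20$. The left side of (16) is at most $1/7<e^{-1/\xi}$, so the same error bound holds.

In either case take the least $k\ge1$ for which $C\exp(-kd_i/\xi)\le e^{-\lambda}$. □

*Proof of Theorem 1.* We construct functions on each piece and extend them by zero. Fix $A>2$, $\eta>0$ and $T>0$. Let $\gamma_\eta$ be the centred normal density with standard deviation $\eta$, and let $B_j=[jA,(j+1)A]$. Define the entire functions

$$\chi_j(z)=\int_{B_j}\gamma_1(z-y)\,dy,\qquad m(z)=\eta+\tfrac12\int\gamma_\eta(z-y)\log\Psi'(y)\,dy.$$

Use (15) and the identity $|\gamma_\eta(u+iv)|=\gamma_\eta(u)\exp\{v^2/(2\eta^2)\}$. For $u+iv\in\Sigma$ they give

$$0\le m(u)-\tfrac12\log\Psi'(u)\le2\eta,\qquad|e^{-m(u+iv)}|\le C\Psi'(u)^{-1/2},\qquad|\chi_j(u+iv)|\le C\chi_j(u).\tag{18}$$

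For each $j$ with $B_j\subset U$, define *atoms* $e$ by

$$e\{\Psi(z)\}=\chi_j(z)\,e^{-m(z)}\,h(z).$$

Here $h$ is one of $A^{-1/2}$, $(2/A)^{1/2}\cos(2\pi kz/A)$ and $(2/A)^{1/2}\sin(2\pi kz/A)$. We call $k$ the frequency, with $k=0$ for the constant.

The atoms satisfy the norm condition of Lemma 1. A linear combination has the form $e^{-m}\sum\chi_jh_j$, where each $h_j$ is a trigonometric polynomial of period $A$. On the real line $\chi_j\ge0$ and $\sum_{j\in\mathbb Z}\chi_j=1$. By (18) and convexity, the squared norm of the combination is at most

$$\sum_j\int\chi_jh_j^2\,du=\sum_j\int_0^Ah_j^2\,du,$$

which is the sum of the squared coefficients. Moreover $\int_{B_j}(1-\chi_j)\le1$, so that $\int_{B_j}\chi_j^2\ge A-2$. The squared norms of the sine and cosine atoms of one frequency therefore add to at least $2e^{-4\eta}(1-2/A)$.

Put $s_j=s(jA)$. Since $\log s$ is Lipschitz and $\chi_j$ has Gaussian tails, $\sum_j\chi_j(u)s_j\le Cs(u)$. A sine or cosine of frequency $k$ is bounded on $\Sigma$ by $\exp(\pi^2k/A)$. By (18), there is $c_0\in(0,1)$ such that a combination satisfies (2) provided that, for each $j$, the coefficients $c_l$ and frequencies $k(l)$ of block $j$ obey

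$$\sum_l|c_l|\exp\{\pi^2k(l)/A\}\le c_0\tau s_j.\tag{19}$$

For (9), use the frequencies

$$1\le k\le k_j=\lfloor A\pi^{-2}(\log s_j-C_1)_+\rfloor,$$

with coefficients bounded by $T\tau$. Summing a geometric series shows that (19) holds if the constant $C_1$ is large enough. Lemma 1 gives

$$R(\mathcal F)\ge\tau^2\,\frac{e^{-4\eta}(1-2/A)}{1+\pi^2/T^2}\sum2k_j,\tag{20}$$

where the sum is over the blocks of all pieces.

The oscillation of $\log s$ on a block is bounded. Considering separately the blocks on which $s$ does and does not exceed one, we obtain

$$2k_j\ge\frac2{\pi^2}\int_{B_j}\log_+s\,du-C\int_{B_j}\min(1,s^2)\,du.$$

The part of each $U$ not covered by blocks has length at most $2A$, and contributes at most $CL$ to $N$ and $C$ to $H$. Choose $\eta$, $A$ and $T$ so that the fraction in (20) exceeds $1-\varepsilon$. This proves (9).

Next take $A=4$ and $\eta=1$, and use only the atoms of frequency zero, with $t_j=c_0\min(1,s_j)$. Condition (19) holds, and Lemma 1 gives $R(\mathcal F)\ge\tau^2(cH-Cr)$. A weighted average of this bound and (9) with $\varepsilon=\frac12$ gives (10). □

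*Proof of Theorem 2.* We may assume that $\tau$ is below a threshold depending on $\varepsilon$ and $\kappa$. Otherwise (11) follows from (8) with one cell and $k=0$, because members of $\mathcal F$ are bounded by $2\kappa$. We may also assume that $r<\infty$.

By (8), after renaming $\varepsilon$, it suffices to find for each $f_0\in\mathcal F$ a model such that

$$\begin{aligned}\inf_{h\in V}\|f_0-h\|^2&\le C\tau^2(H+r),\\ d_V&\le(1+\varepsilon)N+C(H+rL),\\ \Lambda_V&\le\varepsilon d_V+C(H+rL).\end{aligned}\tag{21}$$

We first choose the cells. Take $A$ from Lemma 3, and let $(u',u'')$ be a component of $\{u\in U:s(u)>1\}$. On it $\Psi'\ge\tau^2/\kappa^2$, so it is bounded. Put $u_j=u'+jA$. Let $b$ be the largest $j\ge1$ with $u_j\le u''-1$, or zero if there is none. The sum of $b$ over all components is at most $H/A$.

For $1\le j\le b$, the interval $\Psi([u_j,u_j+\frac12])$ has length at least $c\Psi'(u_j)$, by (15). It contains a multiple of the largest integer power of two not exceeding that length. Call this point an *inner knot*. It lies on the grid for small $\tau$, because $2^{-J}\le\tau^3$.

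Call the points $\Psi(u')$ and $\Psi(u'')$, and the ends of the pieces, *outer knots*. There are at most $3r$ of them. Partition $[0,1]$ at the inner knots and at the grid points obtained by rounding each outer knot up and down. There are at most $C(H+r)$ cells, and all but $Cr$ of them lie between two inner knots of one component.

The cells are of three kinds.

(i) A cell with an outer knot in its interior has length $2^{-J}$. Take $i=1$ and $k=0$, and approximate $f_0$ by zero. The total squared error is at most $Cr\tau^3$.

(ii) Any other cell outside the components lies in one piece and has $s\le1$ in its interior. Take $i=1$ and $k=0$, and approximate $f_0$ by its linear part. Since $a^2=\tau^2\rho s^2$, the total squared error is at most $\tau^2H$.

(iii) Each remaining cell lies in $\Psi([u_j,u_j+A+1])$ for an index $0\le j\le b$ of its component, and distinct cells can be given distinct indices. Apply Lemma 3 to $g/\{Ca(u_j)\}$ with $\lambda=\log s(u_j)\ge0$, and add the linear part. The cell has length at most $C\Psi'(u_j)$, so its squared error is at most

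$$Ca(u_j)^2s(u_j)^{-2}\Psi'(u_j)=C\tau^2.$$

We have $i\le i_0$ and $kd_i\le CL$, so these choices are admissible for small $\tau$.

This proves the first line of (21). Cells of the first two kinds have dimension two. A cell of the third kind with $j<b$ has dimension at most

$$(1+\varepsilon)\frac{2A}{\pi^2}\log s(u_j)+C\le(1+\varepsilon)\frac2{\pi^2}\int_{u_j}^{u_{j+1}}\log s\,du+C.$$

The last cell of each component has dimension at most $CL$. Summation gives the second line.

For a cell between two inner knots, both ends are multiples of a power of two which is at least $c\Psi'(u_j)$. Its length is at most $C\Psi'(u_j)$, and so $\nu(K)\le C$. For each of the other cells, of which there are at most $Cr$, we have $\nu(K)\le2J\le CL$. Finally $i\le i_0$ and $2\log(k+2)\le\varepsilon k+C$. These bounds give the third line. □

*Proofs of Theorems 3 and 4.* A chart for $D_i$ is

$$\Psi(u)=\theta_i+\ell_it(u),\qquad t(u)=(1+e^{-y})^{-1},\qquad y=2\varphi_iu/\pi.$$

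For $x>0$ and $|\omega|\le\varphi_i$,

$$(1+x)\cos(\varphi_i/2)\le|1+xe^{i\omega}|\le1+x.$$

Thus $|t(u+iv)|\asymp t(u)$ and $|1-t(u+iv)|\asymp1-t(u)$ on $\Sigma$. Condition (13) therefore lies between two conditions of the form (2), with envelopes that are constant multiples of

$$\ell_i^{\max(\alpha_i,\beta_i)}t(u)^{\alpha_i}\{1-t(u)\}^{\beta_i}.$$

The resulting $\kappa$ does not depend on the $\ell_i$.

Put $\lambda_i=L+\{\max(\alpha_i,\beta_i)+\frac12\}\log\ell_i$. Since $\Psi'=(2\varphi_i/\pi)\ell_it(1-t)$, the function $\log s$ is concave for either envelope, and

$$\log s=\lambda_i-(\alpha_i+\tfrac12)(-y)_+-(\beta_i+\tfrac12)y_++O(1).$$

The arc thus has at most one component of $\{s>1\}$ and contributes $O(L)$ to $H$. Since $du=\pi\,dy/(2\varphi_i)$, its contribution to $N$ is

$$\frac{(\lambda_i)_+^2}{\pi\varphi_i}\left(\frac1{2\alpha_i+1}+\frac1{2\beta_i+1}\right)+O(L),\tag{22}$$

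uniformly in $\ell_i$.

For the lower bounds, rotate the circle so that $\theta_1=0$, which does not change the minimax risk, and apply Theorem 1. For the upper bounds, split the arc containing the origin into two pieces and apply Theorem 2. The split leaves $N$ and $H$ unchanged. In both cases $H+rL=O(qL)$. For a fixed class $\lambda_i=L+O(1)$, and Theorem 3 follows.

In Theorem 4, $\lambda_i=L_q+(\alpha+\frac12)\log(q\ell_i)$. Equal spacing gives $\sum(\lambda_i)_+^2=qL_q^2$. For any spacing, the inequalities $\log_+x\le x$ and $(\log_+x)^2\le x$ give

$$\sum_i(\lambda_i)_+^2\le qL_q^2+C(L_q+1)\sum_iq\ell_i=qL_q^2+O(qL).$$

The hypothesis makes $qL=o(qL_q^2)$, which completes the proof. □

*Proof of Theorem 5.* Let $\xi>\operatorname{cap}(D)$ and apply Lemma 2 to $D$. Inequality (16) persists when the boundary is moved slightly into $D$, and then (17) applies to every member of $\mathcal A$. A model with one cell and $kd_i=\xi L+O(1)$ has approximation error $O(\tau)$ and $\Lambda_V=O(\log L)$. By (8), $R(\hat f,\mathcal A)\le\{\xi+o(1)\}\tau^2L$.

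Now let $0<\xi<\operatorname{cap}(D)$. The capacity potential extends harmonically across the analytic boundary. Its level curves therefore bound a symmetric domain $D'\supset\bar D$ with $\operatorname{cap}(D')>\xi$. Let $G$ be the Green function of the complement of $[0,1]$ in the sphere. The Green equilibrium measure of $\partial D'$ is a symmetric probability measure whose potential is at most $1/\operatorname{cap}(D')$ (Saff & Totik, 1997, Ch. II). Since $G$ is continuous on $\bar D\times\partial D'$, discretizing this measure gives points $\zeta_1,\ldots,\zeta_d\in\partial D'$, closed under conjugation, with

$$\sum_lG(z,\zeta_l)\le d/\xi,\qquad z\in D.$$

Put $P(z)=\prod(z-\zeta_l)$, and consider $g=Q/P^k$ with $Q$ real and of degree at most $kd$. Let $\|g\|_\infty$ be its maximum modulus on $[0,1]$. The maximum principle gives

$$|g(z)|\le\|g\|_\infty\exp\Big\{k\sum_lG(z,\zeta_l)\Big\}.$$

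Near the interval, $G(z,\zeta_l)\le C\operatorname{dist}(z,[0,1])^{1/2}$. For large $k$, Cauchy's estimate on discs of radius $k^{-2}$ gives $\|g'\|_\infty\le Ck^2\|g\|_\infty$, and hence $\|g\|_\infty\le Ck\|g\|$.

Take an orthonormal basis of this space, which has dimension $kd+1$. A combination with coefficients at most $T\tau$ in modulus is bounded on $D$ by $Ck^{3/2}T\tau\exp(kd/\xi)$. This tends to zero if $k=\lfloor(1-\varepsilon)\xi L/d\rfloor$. For small $\tau$, Lemma 1 then gives

$$R(\mathcal A)\ge\tau^2kd/(1+\pi^2/T^2).$$

Let $\tau\to0$, and then let $T\to\infty$, $\varepsilon\to0$ and $\xi\to\operatorname{cap}(D)$. □

*Proof of Theorem 6.* Let

$$F(x)=(1-e^{2\pi ix})^\alpha=\sum_{l\ge0}b_le^{2\pi ilx},\qquad b_l\sim l^{-1-\alpha}/\Gamma(-\alpha).$$

On $(0,1)$ we have $F(x)=(2\sin\pi x)^\alpha\exp\{i\alpha\pi(x-\frac12)\}$. Its real and imaginary parts continue to the lens over $(0,1)$, where they are bounded by $C|z|^\alpha|1-z|^\alpha$. Hence there is $c_1>0$ such that the real and imaginary parts of $c_1F(\cdot-\theta)$ belong to $\mathcal C_1$ for every $\theta$.

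Put $\hat\psi(\omega)=\int e^{i\omega x}\psi(x)\,dx$. This function is continuous, and $|\hat\psi(\omega)|\le C\min(1,|\omega|)$. Termwise integration gives

$$\int_0^1F(x-\theta)\psi_{jk}(x)\,dx=2^{-j(\alpha+1/2)}G_j(k-2^j\theta),\tag{23}$$

where

$$G_j(z)=2^{j\alpha}\sum_{l\ge1}b_l\hat\psi(2\pi l2^{-j})\exp(2\pi il2^{-j}z).$$

Since $0<\alpha<1$, the moduli of the coefficients of $G_j$ have sum at most some $B\ge1$ that does not depend on $j$.

Let $\omega_0=\inf\{\omega>0:\hat\psi(\omega)\ne0\}$, which is finite because $\psi$ is real and nonzero. The functions $h_j(z)=e^{-i\omega_0z}G_j(z)$ contain only nonnegative frequencies, so they are holomorphic and bounded by $B$ in the upper half-plane. By dominated convergence of the Riemann sums, they converge there to a function $h$ which is a nonzero constant times

$$\int_{\omega_0}^\infty\omega^{-1-\alpha}\hat\psi(\omega)e^{i(\omega-\omega_0)z}\,d\omega.$$

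We claim that $\limsup_{v\to\infty}v^{-1}\log|h(iv)|=0$. Otherwise $h(iv)=O(e^{-\delta v})$ for some $\delta>0$. The Phragmén–Lindelöf principle, applied in each quadrant, would then make $e^{-i\delta z}h(z)$ bounded in the upper half-plane. The spectrum of $h$ would lie in $[\delta,\infty)$, contrary to the definition of $\omega_0$.

Fix $X>0$ and put $\delta=1/(20X)$. Choose $v$ with $\log\{B/|h(iv)|\}<\delta v$. The same inequality holds for $h_j$ when $j$ is large. Since $\log|h_j|$ is subharmonic and bounded above, and $|h_j|=|G_j|$ on the real line,

$$\frac1\pi\int\frac v{v^2+y^2}\log\frac B{|G_j(y)|}\,dy\le\log\frac B{|h_j(iv)|}<\delta v.$$

The integrand is nonnegative, and so

$$\int_0^{XL}\log\{B/|G_j(y)|\}\,dy\le\pi\delta(v^2+X^2L^2).$$

The set of $y\in[0,XL]$ with $|G_j(y)|<\tau^{1/3}$ therefore has measure at most $3\pi\delta(v^2+X^2L^2)/L$. This is less than $XL/2$ for small $\tau$.

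Consider the levels with $\tau^{1/3}\le2^{-j(\alpha+1/2)}\le\tau^{1/6}$. For small $\tau$ there are at least $c_2L$ of them, with $c_2$ independent of $X$, and at each the period $2^j$ of $G_j$ exceeds $XL$. Let $\theta$ be uniform on $[0,1]$. The expected number of $k$ with $|G_j(k-2^j\theta)|\ge\tau^{1/3}$ equals the measure of $\{|G_j|\ge\tau^{1/3}\}$ in one period, which is at least $XL/2$.

Hence, for some $\theta$, at least $c_2XL^2/2$ of the coefficients (23) have modulus at least $\tau^{2/3}$. For small $\tau$, either the real or the imaginary part of $c_1F(\cdot-\theta)$ has at least $c_2XL^2/4$ wavelet coefficients of modulus at least $\tau$.

Suppose that a coefficient satisfies $f_{jk}\ge\tau$; the negative case is symmetric. With probability greater than $1/7$, the empirical coefficient is at most $f_{jk}-\tau$. So then is its product with any $\mu_{jk}\in[0,1]$. By Bessel's inequality, every shrinkage estimate has

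$$R(\tilde f,\mathcal C_1)\ge c_2X\tau^2L^2/28.$$

Since $X$ is arbitrary, the result follows from Theorem 4. □

*Proof of Theorem 7.* Inequality (8) and Lemma 1 hold for the empirical norm. We use the configurations from the proof of Theorem 3.

For the upper bound, use the model from the proof of Theorem 2. Only the approximation error needs checking. An interval $K$ contains at most a fraction $|K|+1/n$ of the design, and $1/n\le C\tau^2$. Cells of kind (i), and the singular points themselves, thus contribute $O(\tau^2)$. A cell of kind (ii) lies within $C\tau^{2/(2\alpha+1)}$ of a singular point, where $\alpha$ is the order on that side. The uniform error there is $O(\tau^{2\alpha/(2\alpha+1)})$, so the cell contributes $O(\tau^2)$. On a cell of kind (iii) the approximation is uniform and $|K|+1/n\le C\Psi'(u_j)$, so it too contributes $O(\tau^2)$. Thus (21) still holds.

For the lower bound, construct the atoms of Theorem 1 on each arc, keeping only blocks with $s_j\ge L^2$. This discards $O\{(\log L)^2\}$ of the $O(L^2)$ atoms. On a retained block $\Psi'(jA)\ge c\tau^2L^4$, and all frequencies are $O(L)$. The derivative of $m$ is bounded on the real line, and $\chi_j$ and $\chi_j'$ have Gaussian tails. By (15) and (18), the product of two retained atoms therefore has total variation at most $CL/(\tau^2L^4)$. Its average over the design differs from its integral by at most $1/n$ times this, which is $O(L^{-3})$.

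The discrete and continuous Gram matrices consequently differ by $O(L^{-1})$ in operator norm. After the atoms are multiplied by a common factor $1-o(1)$, Lemma 1 gives (20) up to a factor $1-o(1)$. The evaluation (22) completes the proof. □
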